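\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Act}{Act}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Completing the Self-Manipulation Hybrid System:\\ Executions for All Time and Frictionless Contact Forces\\ of Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plastic impact, sticking contact and massless limbs make models of robots simple enough to analyze. Johnson, Burden and Koditschek combined these idealizations in a hybrid system and proved it deterministic and non-blocking, assuming that its complementarity problems are solvable. That guarantee allows an execution to end at a Zeno time. In this paper we show that a non-blocking system of this kind has a unique execution for all time, continued through every accumulation of events, and that the state has locally bounded variation. We require independent constraints, forces of at most linear growth, and that a massless limb in contact follow the body through a bounded linear map which is the same in every mode. We then show that the solvability assumption can fail with three frictionless contacts, and we revise the pseudo-impulse rule that causes the failure. If the system is also analytic and frictionless, with no massless limbs and with forces independent of the mode, the revised model needs no solvability assumption. For such systems, with any number of contacts, a pseudo-impulse of duration $\delta>0$ bounds the total variation of the contact force by $O(1+1/\delta)$ on bounded time intervals. Hence only contacts whose force tends to zero can chatter. Examples show that this remaining chatter does occur.
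\end{abstract}

\section{Introduction}

A model of a robot that makes and breaks contact should predict one motion, and should predict it for as long as the robot runs. Johnson, Burden and Koditschek (2016), cited below as JBK, established much of this for their \emph{self-manipulation hybrid system}. The modes of that system are sets of active contact constraints, and complementarity problems select the transitions between them. Its main property is consistency: the system is deterministic and non-blocking (JBK, Thms.~6 and~7).

This falls short of global existence and uniqueness in two ways. First, an execution with infinitely many transitions counts as non-blocking even if it lasts only a finite time. Such \emph{Zeno} executions are shown to converge only when there are no massless limbs (JBK, Thm.~10), and the \emph{pseudo-impulse} introduced to suppress them is analyzed only for two constraints (JBK, Thm.~11). Second, the solvability of the complementarity problem containing the pseudo-impulse is assumed, even in the absence of friction (JBK, Assumption~10). In this paper we address both points.

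The rest of this section summarizes the results and places them in the literature. Section~\ref{sec:model} states the modeling assumptions and their immediate consequences. Section~\ref{sec:hyb} defines completed executions and proves the three theorems. Section~\ref{sec:disc} tests the hypotheses against examples, and Section~\ref{sec:concl} lists what remains open. The Appendix contains the proofs of three lemmas.

\subsection{Contributions of the Paper}

Theorem~\ref{thm:global} strengthens non-blocking to existence and uniqueness on $[0,\infty)$. It also bounds the variation of the state, with a constant that does not depend on how modes are selected. The theorem holds under Assumptions~\ref{ass:rigid}--\ref{ass:growth}, which admit massless limbs, nonholonomic sticking constraints, mode-dependent forces and impulses of either sign. Forward completeness of the flows, which JBK assume, follows from these hypotheses (Lemma~\ref{lem:growth}). JBK expected Zeno executions to converge in the presence of massless limbs. We find that this is true under Assumption~\ref{ass:limb}, and false in general (Section~\ref{sec:dis:limb}).

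Lemma~\ref{lem:fail} exhibits three frictionless contacts for which the pseudo-impulse predicate of JBK has no solution at any sufficiently small impact speed. We therefore revise the rule (Definition~\ref{def:rule}), leaving the domains, flows and reset maps as they are. For analytic frictionless systems without massless limbs or mode-dependent forces (Assumption~\ref{ass:frictionless}), the revised system is consistent for all time with no solvability hypothesis (Theorem~\ref{thm:uncond}).

For the same class, Theorem~\ref{thm:force} shows that the revised pseudo-impulse gives the \emph{contact force} bounded variation, uniformly over compact sets of initial states. There is no restriction on the number of contacts or the angles between them, and no transversality condition on events. The statement is false without the pseudo-impulse. It implies that a contact with positive limiting force cannot chatter (Corollary~\ref{cor:zeno}), which answers, for the revised rule, the question about more than two contacts raised in JBK (Sec.~4.5).

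\subsection{Reader's Guide}

\begin{itemize}
\item Readers interested in friction and massless limbs need only Sections~\ref{sec:setup}--\ref{sec:dyn}, Section~\ref{sec:exec} and Theorem~\ref{thm:global}.
\item Readers who wish to implement the revised rule will find it in Section~\ref{sec:pseudo}. It solves three strictly convex quadratic programs at each impact.
\item Readers interested in chatter may turn to Section~\ref{sec:zeno} and the examples of Section~\ref{sec:disc}.
\end{itemize}

\subsection{Relation to Prior Literature}

\subsubsection{Existence and Uniqueness}

Apart from JBK, the closest result is that of Ballard (2000). He proves global existence and uniqueness for analytic frictionless systems with nondegenerate inertia, independent constraints and forces of linear growth. The case $\delta=0$ of Theorem~\ref{thm:uncond} is essentially contained in his work. His bound on the variation of the velocity, which JBK adapt, uses the fact that every contact force and impulse has a fixed sign. Tangential impulses do not have a fixed sign, and neither do the impulses at contacts retained by a pseudo-impulse.

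We use instead the fact that a plastic impact is an orthogonal projection. G\"unt\"urk and Thao (2019) showed that an arbitrary sequence of projections onto finitely many fixed subspaces of a Euclidean space traces a path of finite length. Lemma~\ref{lem:proj} is a version for moving subspaces with a flow between projections. We borrow from that literature the induction on the number of subspaces.

\subsubsection{Zeno Executions}

Ames et al.\ (2006) and Or and Ames (2011) continue Lagrangian systems with one constraint past a Zeno point. Dashkovskiy and Feketa (2015) restart general hybrid systems from the limit set of a Zeno execution, and transfinite runs appear in Cuijpers et al.\ (2001). Restarting in the union of the modes visited infinitely often is due to JBK (Cor.~1). Our definition of a completed execution combines these ideas. Our contribution there is to prove that the required limits exist. Baranyai and V\'arkonyi (2017) study chatter among several contacts that is driven by partially elastic impacts rather than by a load. The examples of Section~\ref{sec:dis:zeno} are plastic counterparts of that behavior.

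\subsubsection{Complementarity}

The plastic impact law as a quadratic program goes back to Moreau (1985). Selection of a mode by higher derivatives of the contact force is treated by L\"otstedt (1982), van der Schaft and Schumacher (1998) and Ballard (2000). Lemma~\ref{lem:fa} is their result, and we prove it only for completeness. Adding a short impulse of the applied force to the impact problem is the idea of JBK, who relate it to time-stepping (Stewart and Trinkle, 1996). The proof of Theorem~\ref{thm:force} starts from the reason that active set methods terminate, namely that the objective decreases (Lawson and Hanson, 1974). We need a quantitative form of this for a program whose data change in time. We know of no earlier bound on the variation of the contact force through accumulating impacts.

\section{Modeling Assumptions}\label{sec:model}

Sections~\ref{sec:setup}--\ref{sec:dyn} describe the mechanics of JBK, with the conditions on massless limbs made uniform. Sections~\ref{sec:comp} and~\ref{sec:pseudo} treat the selection of modes in the frictionless case. Compressive contact forces are taken to be positive. The letter $C$ denotes a constant that may change from line to line.

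\subsection{Setup and Notation}\label{sec:setup}

\begin{assumption}[Rigid Bodies]\label{ass:rigid}
The configuration space is a product $\Q=B\times L_1\times\dots\times L_r$, $r\ge0$, of complete connected smooth Riemannian manifolds. The metric $M$ on $B$ is the inertia tensor. The factors $L_i$ describe massless limbs, and their metrics serve only to measure lengths.
\end{assumption}

A state is $x=(q,\dot q)\in T\Q$, with $\dot q=(v,\omega_1,\dots,\omega_r)$. The finite set of constraints is $\K=\K_n\cup\K_t$. A normal constraint $k\in\K_n$ has a smooth gap function $a_k$ and the one-form $A_k=da_k$. A tangential constraint $k\in\K_t$ has a smooth one-form $A_k$, which need not be integrable. For $I\subseteq\K$ let $A_I=(A_k)_{k\in I}$ and
\begin{align*}
\Q_I&=\{q: a_k(q)=0\text{ for all }k\in I\cap\K_n\},\\
D_I&=\{x: q\in\Q_I,\ A_I\dot q=0,\ a_k(q)\ge0\text{ for all }k\in\K_n\}.
\end{align*}
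The domains $D_I$ are closed, and $D_{I\cup J}=D_I\cap D_J$. The \emph{modes} form a family $\J$ of subsets of $\K$.

\begin{assumption}[Simple Constraints]\label{ass:rank}
For each $I\in\J$ the forms $A_k$, $k\in I$, are independent on $\Q_I$. If $I,J\in\J$ and $\Q_I\cap\Q_J\ne\varnothing$, then $I\cup J\in\J$.
\end{assumption}

The family of modes used by JBK has this closure property.

\subsection{Massless Considerations}

Limb $i$ is \emph{free} in mode $I$ if every $A_k$, $k\in I$, vanishes identically on $TL_i$. Otherwise it is \emph{attached}.

\begin{assumption}[Massless Limbs]\label{ass:limb}
There are a constant $h\ge1$ and linear maps $H_i(q):TB\to TL_i$, smooth in $q$ and of norm at most $h$, with the following property. If limb $i$ is attached in mode $I$, then for $q$ in a neighborhood of $\Q_I$,
\[
A_I\dot q=0\quad\Longrightarrow\quad\omega_i=H_i(q)v.
\]
\end{assumption}

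JBK (Assumption~5) require that in each mode the body velocity determine the velocity of the attached limbs. We add that this dependence is bounded and is the same in all modes. The latter is automatic for a limb with a single contact point, since every mode that attaches the limb then contains one smallest such mode.

Write $H=(H_1,\dots,H_r)$ and $W_I(q)=\{v: A_I(q)(v,H(q)v)=0\}$. Near $\Q_I$, the kernel of $A_I$ consists of the velocities with $v\in W_I$ and $\omega_i=H_iv$ for each attached limb. Hence $W_I$ has constant dimension there, and the $M$-orthogonal projection $\Pi_I(q)$ onto $W_I(q)$ is smooth. Because $H$ does not depend on the mode,
\begin{equation}\label{eq:cap}
W_{I\cup J}=W_I\cap W_J .
\end{equation}

\subsection{Continuous and Impulsive Dynamics}\label{sec:dyn}

Let $F_I(x)\in T^*\Q$ be the sum of the applied and potential forces in mode $I$. Let $H^I$ be $H$ with the components of the free limbs replaced by zero. The motion obeys $A_I\dot q=0$ and d'Alembert's principle, while the free limbs follow prescribed dynamics:
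\begin{equation}\label{eq:dyn}
\langle\nabla_t v,\xi\rangle=F_I(x)\cdot(\xi,H^I\xi)\quad\text{for all }\xi\in W_I(q),
\qquad
\nabla_t\omega_i=\widetilde F_{I,i}(x)\quad\text{for free }i .
\end{equation}
Here $\nabla_t$ is the covariant derivative, which accounts for the Coriolis terms.

\begin{assumption}[Linear Growth]\label{ass:growth}
The maps $F_I$ and $\widetilde F_{I,i}$ are smooth, and their norms are at most $C(1+|\dot q|+\dist(q,q_*))$ for some fixed $q_*\in\Q$.
\end{assumption}

This is the bound used in JBK (Lem.~6 and Thm.~10). Equations~\eqref{eq:dyn} define a smooth vector field on the closed submanifold $\{q\in\Q_I,\ A_I\dot q=0\}$, which contains $D_I$.

Impacts are plastic. For $q\in\Q_J$, the reset $R_J$ into mode $J$ keeps $q$ and sets
\begin{equation}\label{eq:reset}
v^+=\Pi_J(q)v^-,\qquad
\omega_i^+=\begin{cases}H_i(q)v^+&\text{if limb $i$ is attached in }J,\\ \omega_i^-&\text{otherwise.}\end{cases}
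\end{equation}
It is the identity on $D_J$.

\begin{lemma}\label{lem:growth}
Under Assumptions~\ref{ass:rigid}--\ref{ass:growth}, let
\[
Y(x)=1+\dist(q,q_*)+\max\{h|v|,|\omega_1|,\dots,|\omega_r|\}.
\]
No reset increases $Y$, and for some $C$ the function $e^{-Ct}Y$ is nonincreasing along every flow. In particular the flow of each mode is forward complete.
\end{lemma}

\begin{proof}
At a reset $|v^+|\le|v^-|$, and an attached limb has $|\omega_i^+|\le h|v^+|$. This gives the first claim. Along a flow the attached limbs may be omitted from the maximum. Taking $\xi=v$ in~\eqref{eq:dyn} shows that $|v|$ grows at rate at most $C|F_I|$. The speed of a free limb grows at rate at most $|\widetilde F_{I,i}|$, and the distance at rate at most $|\dot q|$. Thus $\dot Y\le CY$ almost everywhere. The sublevel sets of $Y$ are compact by the Hopf--Rinow theorem, so there is no escape in finite time.
\end{proof}

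\subsection{Complementarity}\label{sec:comp}

The next assumption is in force for the rest of Section~\ref{sec:model}. It is not used in Theorem~\ref{thm:global}.

\begin{assumption}[Analytic Frictionless System]\label{ass:frictionless}
There are no massless limbs and no tangential constraints, and $\J=\{I:\Q_I\neq\varnothing\}$. The force $F$ does not depend on the mode. The data $\Q$, $M$, $a_k$ and $F$ are analytic.
\end{assumption}

Let $G=A_\K M^{-1}A_\K^T$, and let $f_k(x)$ be the second derivative of $a_k$ along the unconstrained motion. Under a contact force $\lambda$ the gaps satisfy $\ddot a=f+G\lambda$. The force in mode $I$ is therefore $\lambda_I=-G_{II}^{-1}f_I$. Vectors indexed by a subset of $\K$ are extended by zero when necessary.

For a pair $p=(G,y)$ with $G$ positive definite, put
\[
\Phi_p(\mu)=\tfrac12\mu^TG\mu+y^T\mu .
\]
Suppose $G\ge c\,\Id$ with $c>0$. Let $\mu$ and $\mu'$ minimize $\Phi_p$ and $\Phi_{p'}$ over the same closed convex cone, and let $\nu$ be any point of that cone. The variational inequalities for the two minimizers give
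\begin{equation}\label{eq:qp}
c|\mu|\le|y|,\qquad
c|\mu-\mu'|\le|y-y'|+\|G-G'\|\,|\mu'|,\qquad
\Phi_p(\nu)-\Phi_p(\mu)\ge\tfrac c2|\nu-\mu|^2 .
\end{equation}
We write $\ell(I,p)$ for the minimizer over nonnegative vectors supported in $I$. It is the only such vector $\mu$ with
\begin{equation}\label{eq:kkt}
(y+G\mu)_k\ge0,\qquad \mu_k\,(y+G\mu)_k=0\qquad\text{for all }k\in I .
\end{equation}
Set $p(x)=(G(q),f(x))$, restricted to a set of independent constraints containing $I$. Then $\ell(I,p(x))$ is the force that the contacts in $I$ exert if they can only push.

Consider a state at which all gaps are nonnegative. It is a \emph{touchdown state} if $a_k=0$ and $A_k\dot q<0$ for some $k$. At every other state, force--acceleration complementarity selects the mode as follows.

\begin{lemma}\label{lem:fa}
Suppose that $x$ is not a touchdown state, and let $S=\{k:a_k=0,\ A_k\dot q=0\}$. There is exactly one $J\subseteq S$ such that, along the flow of mode $J$ from $x$ and for all small $t>0$,
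\[
\lambda_J\ge0\qquad\text{and}\qquad a_k>0\ \text{ for all }k\notin J .
\]
For this mode, $\lambda_J(x)=\ell(J,p(x))=\ell(S,p(x))$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:fa}.

\subsection{Pseudo-Impulse}\label{sec:pseudo}

At a touchdown state let $S=\{k:a_k=0\}$, and restrict $G$ and $f$ to $S$. Fix a duration $\delta\ge0$ and put
\[
u=A_S\dot q,\qquad w=u+\delta f,\qquad P^y(J)=-G_{JJ}^{-1}y_J .
\]
Thus $P^u(J)$ is the impulse of the reset into $J$. Let $J_0$ be the mode selected by ordinary impulse--velocity complementarity. When $u\le0$, as it is whenever the state is reached by a flow, the pseudo-impulse predicate of JBK (Sec.~2.7) asks for a set $J$ with $J_0\subseteq J\subseteq S$ and
\begin{equation}\label{eq:piv}
k\in J\iff\big(P^u_k(J\cup\{k\})\ge0\ \text{ or }\ P^w_k(J\cup\{k\})\ge0\big)\qquad\text{for all }k\in S .
\end{equation}
Their formula omits the term $\dot A\dot q$ of $f$, which vanishes in coordinates where the gaps are linear. We keep this term, so that $w$ does not depend on coordinates.

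Most of our examples are \emph{corner systems}: $\Q=\R^n$, $a_k=q_k$, $M=G^{-1}$ and $F=G^{-1}f$, with $G$ and $f$ constant. These satisfy Assumptions~\ref{ass:rigid}--\ref{ass:frictionless}, and for them~\eqref{eq:piv} is exactly the predicate of JBK.

\begin{lemma}\label{lem:fail}
Consider the corner system
\[
G=\begin{pmatrix}5&-3&2\\-3&3&-1\\2&-1&1\end{pmatrix},\qquad f=(-32,\,18,\,-14).
\]
If $0<s\le4\delta/3$, the motion from rest at $(0,0,s^2/2)$ reaches a state at which~\eqref{eq:piv} has no solution.
\end{lemma}

\begin{proof}
The leading minors of $G$ are $5$, $6$ and $1$, so $G$ is positive definite. In mode $\{1,2\}$ the force is $(7,1)$ and $\ddot q_3=-1$. The particle therefore slides to the origin and arrives with $u=(0,0,-s)$. There
\[
P^u(\{2,3\})=s(0,\tfrac12,\tfrac32),\qquad P^u(S)=s(-3,-1,6),\qquad P^w(S)=P^u(S)+\delta(4,0,6).
\]
The first two vectors show that $J_0=\{2,3\}$. This set violates~\eqref{eq:piv} at $k=1$, since $4\delta-3s\ge0$. The only other candidate is $S$. It violates~\eqref{eq:piv} at $k=2$, since $P^u_2(S)=P^w_2(S)=-s$.
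\end{proof}

The predicate mixes two complementarity problems one contact at a time. We solve the two problems separately and then combine the answers. For $E\subseteq S$ and $y\in\R^S$, let $P(y,E)$ minimize $\Phi_{(G,y)}$ subject to $P_k\ge0$ for $k\notin E$. Put
\[
z(y,E)=y+GP(y,E),\qquad \Act(y,E)=\{k\in S:z_k(y,E)=0\}.
\]
This describes a plastic impact during which the contacts in $E$ are held closed. The optimality conditions are
\begin{equation}\label{eq:act}
z(y,E)\ge0,\qquad E\cup\supp P(y,E)\subseteq\Act(y,E).
\end{equation}
In this notation $J_0=\Act(u,\varnothing)$.

\begin{definition}\label{def:rule}
At a touchdown state the \emph{revised rule} selects the mode
\[
\sigma_\delta(x)=\Act\big(u,\ \Act(u,\varnothing)\cup\Act(w,\varnothing)\big).
\]
At any other state, $\sigma_\delta(x)$ is the mode given by Lemma~\ref{lem:fa}.
\end{definition}

As in JBK, the pseudo-impulse affects only the choice of mode, and the reset is still~\eqref{eq:reset}.

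\begin{lemma}\label{lem:rule}
Let $x$ be a touchdown state and $J=\sigma_\delta(x)$.
\begin{enumerate}
\item[(a)] The mode $J$ contains $J_0$ and the support of $\ell(S,(G,w))$. After the reset, every contact in $S\setminus J$ has positive normal velocity. In particular $R_Jx$ is not a touchdown state.
\item[(b)] The velocities of $R_Jx$ and $R_{J_0}x$ differ by at most $C\delta|f|$, where $C$ depends only on the extreme eigenvalues of $G$. For fixed $x$, we have $J=J_0$ for all sufficiently small $\delta\ge0$.
\item[(c)] Suppose that the system slides on one contact and strikes a second, so that $S=\{1,2\}$, $u_1=0>u_2$ and $f_1\le0$. Then $J$ is the unique solution of~\eqref{eq:piv}.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E=J_0\cup\Act(w,\varnothing)$.

(a) The inclusions follow from~\eqref{eq:act}, since $P(w,\varnothing)=\ell(S,(G,w))$. The vector $P(u,E)$ is supported in $J$, and $z(u,E)$ vanishes on $J$. Hence $P(u,E)=P^u(J)$, and $z(u,E)$ is the normal velocity after the reset.

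(b) Let $\zeta$ equal $z(u,\varnothing)$ on $E$ and zero elsewhere. Since $z(u,\varnothing)$ vanishes on $J_0$ and $z(w,\varnothing)$ vanishes on the rest of $E$, \eqref{eq:qp} gives $|\zeta|\le C\delta|f|$. The optimality conditions show that $P(u,\varnothing)=P(u-\zeta,E)$, and a second use of~\eqref{eq:qp} gives the bound. For small $\delta$, continuity gives $\Act(w,\varnothing)\subseteq J_0$. Then $\zeta=0$ and $J=J_0$.

(c) Rescale the gaps so that $G_{11}=G_{22}=1$, and let $g=G_{12}$. If $g\le0$, then $P^u(S)\ge0$, so $J_0=S$ and both rules select $S$. Suppose $g>0$. Then $J_0=\{2\}$, and $P_2^u$ is positive for both candidate modes. So~\eqref{eq:piv} has exactly one solution, and it omits contact~1 exactly when $P_1^w(S)<0$, that is, when $w_1>gw_2$. Since $w_1\le0$, the set $\Act(w,\varnothing)$ is nonempty. The revised rule therefore omits contact~1 exactly when this set is $\{2\}$, that is, when $w_2\le0$ and $w_1>gw_2$. The second inequality implies the first.
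\end{proof}

\section{Hybrid Dynamics}\label{sec:hyb}

We first define the hybrid system of an arbitrary selection rule and its completed executions (Section~\ref{sec:exec}). Section~\ref{sec:cons} proves that these exist for all time, and Section~\ref{sec:zeno} bounds the variation of the contact force.

\subsection{Completed Executions}\label{sec:exec}

A \emph{selection rule} is a map $\sigma:\bigcup_{I\in\J}D_I\to\J$ such that $q\in\Q_{\sigma(x)}$ for all $x$. The guard from mode $I$ to mode $J\ne I$ is $\{x\in D_I:\sigma(x)=J\}$, and $R_J$ maps this guard into $D_J$. The self-manipulation system of JBK is the case in which $\sigma$ solves their two complementarity problems.

\begin{definition}\label{def:nb}
A selection rule is \emph{non-blocking} if, whenever $x\in D_I$ and $\sigma(x)=I$, the flow of mode $I$ from $x$ stays in $D_I\cap\sigma^{-1}(I)$ for a positive time.
\end{definition}

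This is the property treated in JBK (Thm.~7). Since $D_I$ is closed, it implies that a flow which leaves $D_I\cap\sigma^{-1}(I)$ does so at a first time, and is then in a guard.

\begin{definition}\label{def:exec}
A \emph{completed execution} is a family of arcs $x_\alpha:T_\alpha\to D_{I_\alpha}$, indexed by an initial segment of the ordinals and starting at $t_0=0$, with the following properties.
\begin{enumerate}
\item The arc $x_\alpha$ follows the flow of mode $I_\alpha$ on $T_\alpha=[t_\alpha,t_{\alpha+1}]$, where $t_{\alpha+1}\ge t_\alpha$ is the first time at which $\sigma(x_\alpha(t))\neq I_\alpha$. If there is no such time, then $T_\alpha=[t_\alpha,\infty)$ and $\alpha$ is the last index.
\item \emph{Transition} $\alpha$ sets $I_{\alpha+1}=\sigma(x_\alpha(t_{\alpha+1}))$ and $x_{\alpha+1}(t_{\alpha+1})=R_{I_{\alpha+1}}x_\alpha(t_{\alpha+1})$.
\item At a limit index $\alpha$, we have $t_\alpha=\sup_{\beta<\alpha}t_\beta<\infty$, and the states on arc $\beta$ converge to $x_\alpha(t_\alpha)$ as $\beta\uparrow\alpha$. The mode $I_\alpha$ is the union of the \emph{recurrent} modes, those that occur at indices arbitrarily close below $\alpha$.
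\end{enumerate}
The execution is \emph{global} if the intervals $T_\alpha$ cover $[0,\infty)$.
\end{definition}

The arcs of finite index form an execution in the sense of JBK. Ordinals are used because Zeno times might themselves accumulate.

A \emph{hybrid time} is a pair $(\alpha,t)$ with $t\in T_\alpha$, and these pairs are ordered lexicographically. We write $\Var_T$ for the total variation over the hybrid times with $t\le T$. Distances between states are measured in any fixed Riemannian metric on $T\Q$. Transfinite induction gives two facts about a function of hybrid time that is continuous at limit indices, and we use them without further mention. If it is real and does not increase on any arc or at any transition, then it is nonincreasing. In general, its variation is at most the sum of its variations on the arcs and its jumps at the transitions.

\subsection{Consistency Properties}\label{sec:cons}

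Suppose that Assumptions~\ref{ass:rigid}--\ref{ass:growth} hold. Fix $T<\infty$ and a compact set of initial states. By Lemma~\ref{lem:growth}, all completed executions from this set, global or not, stay in one compact subset of $T\Q$ for $t\le T$. This subset does not depend on $\sigma$.

Each $\bar q\in\Q$ has a compact coordinate ball $U$ around it with two properties. First, every mode $I$ with $\Q_I\cap U\neq\varnothing$ satisfies $\bar q\in\Q_I$. We call these the modes of $U$; they are closed under unions by Assumption~\ref{ass:rank}. Second, for these modes the independence in Assumption~\ref{ass:rank} and the implication in Assumption~\ref{ass:limb} hold on a neighborhood of $U$.

The interiors of finitely many such balls cover the configurations in question, and the speed is bounded. We can therefore cut $[0,T]$ into a fixed number of closed intervals, called \emph{windows}, during each of which an execution stays in one ball. In a window we express velocities in smooth orthonormal frames. Then $v$, $\omega_i$, $H_i$ and $\Pi_I$ have uniformly bounded time derivatives along the arcs. Let $j_\alpha=|v^+-v^-|$ be the size of transition $\alpha$.

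\begin{lemma}\label{lem:proj}
In each window $\sum_\alpha j_\alpha\le C$, where $C$ depends neither on the execution nor on $\sigma$.
\end{lemma}

\noindent The proof is in Appendix~\ref{app:proj}.

\begin{theorem}\label{thm:global}
Suppose that Assumptions~\ref{ass:rigid}--\ref{ass:growth} hold and that $\sigma$ is non-blocking. From each mode $I_0$ and each state in $D_{I_0}$ there is exactly one global completed execution, and it has countably many transitions. For every $T<\infty$ and every compact set of initial states there is a constant $C$, independent of $\sigma$, such that
\[
\Var_T x\le C .
\]
In particular, every Zeno execution converges to a state in the domain of the union of its recurrent modes.
\end{theorem}

\begin{proof}
We first prove the bound for every completed execution, global or not. It suffices to consider one window. The configuration is Lipschitz in $t$, and $v$ has bounded variation by Lemma~\ref{lem:proj}.

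For limb $i$ put $e=\omega_i-H_iv$, and let $\Lambda$ bound $|\dot e|$ along the arcs. If the limb is attached in the target mode of transition $\alpha$, then $e^+=0$. Otherwise $|e^+-e^-|\le hj_\alpha$. In both cases
\[
|e^+-e^-|\le|e^-|-|e^+|+2hj_\alpha .
\]
Consider the function $|e|-\Lambda t-2h\sum j_\beta$, where the sum runs over the transitions already made in the window. It is bounded and nonincreasing, and it falls by at least $|e^+-e^-|$ at each transition. So the jumps of $e$ have a bounded sum. Hence $e$, and with it $\omega_i$, has bounded variation.

We now construct the execution by transfinite recursion. Definition~\ref{def:exec} leaves no choice at any step, which gives uniqueness. The arcs and transitions are well defined by Lemma~\ref{lem:growth} and Definition~\ref{def:nb}. Let $\alpha$ be a limit ordinal with $\sup_{\beta<\alpha}t_\beta<\infty$. The states before $\alpha$ lie in a compact set and have bounded variation, so they converge. The limit belongs to the closed set $D_I$ for each recurrent mode $I$. By Assumption~\ref{ass:rank} the union of these modes is a mode, and its domain contains the limit. Thus the recursion can stop only when the execution is global.

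It remains to show that the recursion does stop. Up to any finite time, only countably many transitions change the state, because the changes are summable. A transition that does not change the state ends with $\sigma(x)=I_{\alpha+1}$, so it is followed by an arc of positive length. There are only countably many such arcs. The recursion therefore stops at a countable ordinal.
\end{proof}

For the revised rule, the hypothesis that $\sigma$ is non-blocking can be proved.

\begin{theorem}\label{thm:uncond}
Under Assumptions~\ref{ass:rigid}--\ref{ass:frictionless}, the rule $\sigma_\delta$ is defined at every state with nonnegative gaps and is non-blocking, for every $\delta\ge0$. The conclusions of Theorem~\ref{thm:global} hold with a constant independent of $\delta$, and at most two transitions occur at any one time.
\end{theorem}

\begin{proof}
The rule is defined by Lemma~\ref{lem:fa} and by the strict convexity of the programs in Definition~\ref{def:rule}. Let $x\in D_I$ with $\sigma_\delta(x)=I$. Then $R_Ix=x$, so $x$ is not a touchdown state, by Lemma~\ref{lem:rule}(a). By Lemma~\ref{lem:fa} there is an interval $(0,\varepsilon)$ on which the flow of mode $I$ has $\lambda_I\ge0$ and all other gaps positive. At each of these later states, $I$ again has the property in Lemma~\ref{lem:fa}, so $I$ is the selected mode. Hence $\sigma_\delta$ is non-blocking.

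A transition from a touchdown state leads to a state that is not one. A transition from any other state leaves the state unchanged, and is followed by an arc of positive length. So at most two transitions share a time.
\end{proof}

\subsection{Effect of the Pseudo-Impulse on Zeno Executions}\label{sec:zeno}

Along an execution of $\sigma_\delta$, define the \emph{contact force} at hybrid time $(\alpha,t)$ by
\[
\mu=\ell\big(I_\alpha,\,p(x_\alpha(t))\big).
\]
By Lemma~\ref{lem:fa}, this is the force $\lambda_{I_\alpha}$ on every arc of positive length.

An arbitrarily weak impact can change $\mu$ by a large amount, so Theorem~\ref{thm:global} does not control its variation. We show that a large change cannot be undone unless the data $p$ also change by a comparable amount. Fix a set $Z$ of constraints. For $I,J\subseteq Z$, say that $I$ \emph{descends to $J$ at $p$} if
\[
\ell(J,p)=\ell(S,p)\quad\text{for some $S$ with }I\subseteq S\subseteq Z .
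\]

\begin{lemma}\label{lem:cycle}
Let $\mathcal P$ be a compact set of pairs $(G,y)$ indexed by $Z$, with each $G$ positive definite. There is a constant $C$ with the following property. Suppose that $n\le2^{|Z|}$, that $I_n=I_0$, and that for $0\le i<n$ the set $I_i$ descends to $I_{i+1}$ at some $p_i\in\mathcal P$ with $|p_i-p_0|\le\varepsilon$. Then
\[
|\ell(I_0,p_0)-\ell(I_1,p_0)|\le C\varepsilon .
\]
\end{lemma}

\noindent The proof is in Appendix~\ref{app:cycle}. The bound must be linear in $\varepsilon$, because we will sum it over infinitely many cycles.

\begin{theorem}\label{thm:force}
Suppose that Assumptions~\ref{ass:rigid}--\ref{ass:frictionless} hold. For every $T<\infty$ and every compact set of initial states there is a constant $C$ such that, for all $\delta>0$, the executions of $\sigma_\delta$ from that set satisfy
\[
\Var_T\mu\le C\,(1+1/\delta).
\]
Moreover, $\mu$ is continuous at every limit index.
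\end{theorem}

\begin{proof}
We work in one window, with constants independent of $\delta$. Let $Z$ be the set of constraints that vanish at the center $\bar q$ of its ball $U$. No other constraint vanishes on $U$, and $G_{ZZ}$ is positive definite there. By~\eqref{eq:qp}, $\mu$ is bounded and is uniformly Lipschitz along the arcs. Transition $0$ contributes a bounded amount, so we consider only later ones.

\emph{Step 1: every change of mode is a descent.} Let transition $\alpha\ge1$ lead from $(I,x^-)$ to $(J,x^+)$. If $x^-$ is not a touchdown state, then $I$ descends to $J$ at $p_\alpha:=p(x^-)$, by Lemma~\ref{lem:fa}.

Suppose that $x^-$ is a touchdown state. No transition produces such a state, so either arc $\alpha$ has positive length or $\alpha$ is a limit index. In the second case $t_\beta<t_\alpha$ for all $\beta<\alpha$, by Theorem~\ref{thm:uncond}. In both cases $\dot q^-$ is the left derivative of $q$ at a positive time. The gaps are nonnegative before that time, so $u\le0$. The normal velocities on $S$ are nonnegative after the reset, and therefore $|u|\le Cj_\alpha$.

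Put $p_\alpha=(G,\,f(x^-)+u/\delta)$. By homogeneity $\delta\,\ell(S,p_\alpha)=\ell(S,(G,w))$, and by Lemma~\ref{lem:rule}(a) this vector is supported in $J\subseteq S$. Hence $\ell(J,p_\alpha)=\ell(S,p_\alpha)$. Since $I\subseteq S$, the mode $I$ descends to $J$ at $p_\alpha$. For both kinds of transition,
\begin{equation}\label{eq:near}
|p_\alpha-p(x^\pm)|\le C(1+1/\delta)\,j_\alpha .
\end{equation}
Finally, at a limit index $\alpha$ each recurrent mode is contained in $I_\alpha$, and so descends to $I_\alpha$ at $p(x_\alpha(t_\alpha))$.

\emph{Step 2: the data move a bounded amount.} Define the nondecreasing function of hybrid time
\[
\Theta=t+(1+1/\delta)\sum j_\beta ,
\]
where the sum runs over the transitions already made in the window. By Lemma~\ref{lem:proj}, its total increase is at most $C(1+1/\delta)$. On a stretch of hybrid time over which $\Theta$ increases by $\varepsilon$, the state varies by at most $C\varepsilon$. By~\eqref{eq:near}, all the values $p(x)$ and $p_\beta$ that belong to this stretch are within $C\varepsilon$ of one another.

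\emph{Step 3: the jumps of $\mu$ are summable.} Let transition $\alpha$ lead from $I$ to $J$. Suppose that a later transition in the window also leaves $I$, and let $\alpha'$ be the first one. Let $\varepsilon_\alpha$ be the increase of $\Theta$ from just before transition $\alpha$ to just before transition $\alpha'$. We claim that the jump of $\mu$ at transition $\alpha$ is at most $C\varepsilon_\alpha$.

This is clear if $\varepsilon_\alpha>1$, because $\mu$ is bounded. Otherwise the data of the stretch lie in a fixed compact set $\mathcal P$, by Step~2. By Step~1 and transfinite induction, every $I_\beta$ with $\alpha<\beta\le\alpha'$ is reached from $J$ by a finite chain of descents at data belonging to the stretch. In particular $I=I_{\alpha'}$ is reached, and a shortest chain from $J$ to $I$ repeats no set. Preceding this chain by the descent from $I$ to $J$ gives a cycle of length at most $2^{|Z|}$. Lemma~\ref{lem:cycle} yields
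\[
|\ell(I,p_\alpha)-\ell(J,p_\alpha)|\le C\varepsilon_\alpha .
\]
The claim now follows from~\eqref{eq:near} and~\eqref{eq:qp}.

For fixed $I$ these stretches do not overlap, so their $\varepsilon_\alpha$ sum to at most $C(1+1/\delta)$. At most one transition out of $I$ is followed by no other in the window, and its jump is bounded. Summing over the subsets $I$ of $Z$ bounds the sum of all jumps of $\mu$ by $C(1+1/\delta)$.

\emph{Step 4: continuity at limit indices.} Let $\alpha$ be a limit index, and suppose that $\mu$ is continuous at all smaller ones. By Step~3, $\mu$ has bounded variation before $\alpha$, so it converges to some $\bar\mu$. Let $\bar p=p(x_\alpha(t_\alpha))$. By~\eqref{eq:qp}, $\bar\mu=\ell(I,\bar p)$ for every recurrent mode $I$. Conditions~\eqref{eq:kkt} thus hold for every $k$ in the union $I_\alpha$ of these modes, so $\bar\mu=\ell(I_\alpha,\bar p)$. By induction $\mu$ is continuous at every limit index. The bound on its variation now follows from Step~3 and the Lipschitz bound on the arcs.
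\end{proof}

\begin{corollary}\label{cor:zeno}
Under the hypotheses of Theorem~\ref{thm:force}, let $\delta>0$ and $\eta>0$.
\begin{enumerate}
\item[(a)] Up to time $T$, a contact passes from carrying a force of at least $\eta$ to being released at most $C(1+1/\delta)/\eta$ times.
\item[(b)] At a limit index with state $\bar x$ and mode $Z$, the contact force converges to $\bar\mu=\ell(Z,p(\bar x))$. A contact with $\bar\mu_k>0$ belongs to every mode from some earlier index up to the limit.
\item[(c)] At such a limit, the entries of $\lambda_Z(\bar x)$ on $Z$ cannot all be positive.
\end{enumerate}
\end{corollary}

\begin{proof}
A contact outside the current mode has $\mu_k=0$. Parts (a) and (b) therefore follow from Theorem~\ref{thm:force}. If $\lambda_Z(\bar x)$ were positive on $Z$, it would equal $\bar\mu$ by~\eqref{eq:kkt}. All modes close enough to the limit are recurrent, and hence are subsets of $Z$. By (b) they would all equal $Z$, whereas every transition changes the mode.
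\end{proof}

With two contacts, both released infinitely often, JBK (Thm.~11) conclude that $\lambda_Z\le0$ at the limit. For the revised rule this is a special case of (b). Indeed $\bar\mu=0$, so $f\ge0$ at the limit. If $G_{12}\le0$, then $G^{-1}$ has nonnegative entries and $\lambda_Z=-G^{-1}f\le0$. If $G_{12}>0$, then near the limit a released contact with $f_k>0$ receives only outward accelerations and impulses, and cannot return. So in that case $f=0$ and $\lambda_Z=0$.

\section{Discussion}\label{sec:disc}

The following examples mark the limits of the three theorems.

\subsection{Massless Limbs}\label{sec:dis:limb}

Theorem~\ref{thm:global} fails if the maps $H_i$ may depend on the mode. Take a body of unit mass with coordinate $b\in\R$ and a massless limb with coordinate $\theta\in\R$. Let the gaps be $a_1=b+\theta$ and $a_2=b-\theta$. Apply the force $\dot\theta$ to the limb and none to the body, and let the free limb obey $\ddot\theta=\dot\theta$. Either contact determines $\dot\theta$ from $\dot b$, as JBK require, but the two do so with opposite signs. With one contact closed, the contact force is $\dot b$.

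Start at $b=1$ and $\theta=-1$, with $\dot b=-1$ and $\dot\theta=1$. Contact~1 is released, and $a_1=e^t-1-t$. Since $a_1+a_2=2b$, contact~2 closes while $b$ is still positive. This reset needs no impulse, so it keeps $\dot b=-1$ and sets $\dot\theta=-1$. Contact~2 is then released, and the motion repeats with the contacts exchanged. Infinitely many impacts occur before $t=1$, and after them $\dot\theta$ is alternately $-1$ and $1$. The state has no limit.

\subsection{Pseudo-Impulse}

Theorem~\ref{thm:force} fails for $\delta=0$. Consider the corner system with $G_{11}=G_{22}=1$, $G_{12}=\frac12$ and $f=(-1,-1)$, which is a linearized rocking block. Leaving the origin with velocity $(s,0)$, the particle slides with force $(0,1)$ and returns after time $4s$ with velocity $(-s,0)$. If $\delta=0$, it leaves again with velocity $(0,s/2)$. The force thus alternates between $(0,1)$ and $(1,0)$ infinitely often before time $8s$.

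If $\delta>0$, the calculation in Lemma~\ref{lem:rule}(c) shows that the particle stops at the first impact of speed at most $\delta$. The variation of the force is then of order $\log(1/\delta)$ as $\delta\to0$. So the bound in Theorem~\ref{thm:force} cannot be uniform in $\delta$.

\subsection{Zeno Executions That Remain}\label{sec:dis:zeno}

In the next two corner systems $f>0$, and only one contact touches at each impact. That contact must be stopped, and it is released at once. The executions are therefore the same for~\eqref{eq:piv}, for $\sigma_\delta$, and for any other non-blocking impact rule that chooses among the touching contacts.

\subsubsection{Unloaded Contacts Can Chatter}

JBK (Sec.~4.5) ask whether a constraint with nonpositive limiting multiplier can take part in a Zeno execution. It can. Take $G_{11}=G_{22}=1$, $G_{12}=-\frac23$ and $f=(1,1)$, so that $\lambda_{\{1,2\}}=(-3,-3)$. This is a particle thrown upward into a narrow roof.

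Suppose that, just after an impact, the other contact has gap $c>0$ and approach speed $s>0$, with $\kappa=2c/s^2\le\frac14$. The next impact occurs after time $\rho s$, at speed $(1-\rho)s$, where $\rho=1-\sqrt{1-\kappa}<\frac17$. Just after it, the first contact has gap $\rho^2s^2/2$ and approach speed $(2-5\rho)s/3$. The new value of $\kappa$ is
\[
\Big(\frac{3\rho}{2-5\rho}\Big)^2<\frac19 .
\]
So the process repeats forever. The speeds shrink by a factor of at most $\frac23$ at each step, and the flight times are summable. The impacts are transversal and the last inequality is strict, so an open set of initial states is Zeno. Completed executions are therefore needed in Theorem~\ref{thm:uncond} for every $\delta$.

\subsubsection{The Two-Contact Statement Does Not Extend Verbatim}

Corollary~\ref{cor:zeno}(b) uses the pushing force $\ell(Z,p)$. One might hope instead that $(\lambda_Z)_k\le0$ for every chattering contact $k$, as with two contacts. This is false. Index four contacts modulo~4, and let
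\[
G=\begin{pmatrix}118&3&-52&3\\3&34&3&-17\\-52&3&118&3\\3&-17&3&34\end{pmatrix},\qquad
f=(f_0,\dots,f_3)=(4,\tfrac4{15},4,\tfrac4{15}).
\]
The matrix is diagonally dominant, hence positive definite. For each integer $n$, apply the impulse $2^{-n}$ to contact $k\equiv n$ at time $s_n=-2^{-n}$. Suppose that this contact has zero gap and zero velocity just after $s_n$. Integration shows that the same holds just after $s_{n+4}$ if and only if
\begin{align*}
28G_{k,k+1}+6G_{k,k+2}+G_{k,k+3}+\tfrac{225}4f_k&=0,\\
8G_{k,k+1}+4G_{k,k+2}+2G_{k,k+3}+G_{kk}+15f_k&=0 .
\end{align*}
Every row of $G$ satisfies both equations. The velocity of contact $k$ is positive on $(s_n,s_{n+2})$. On $(s_{n+2},s_{n+4})$ it increases to the negative value $-2^{-n-4}G_{kk}$. So the gap is positive on $(s_n,s_{n+4})$, and we have constructed a Zeno execution in which all four contacts chatter.

By symmetry $\lambda_Z=(\lambda_0,\lambda_1,\lambda_0,\lambda_1)$, where $66\lambda_0+6\lambda_1=-4$ and $6\lambda_0+17\lambda_1=-\frac4{15}$. This gives $\lambda_1=16/2715>0$.

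\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{ass:rigid}--\ref{ass:growth}, a non-blocking self-manipulation system determines one motion for all time, including when it has sticking contacts and massless limbs. For the analytic frictionless systems of Assumption~\ref{ass:frictionless}, the revised pseudo-impulse makes this guarantee free of any solvability hypothesis. It also bounds the variation of the contact force, and so confines chatter to contacts whose force tends to zero.

Several questions remain. Theorems~\ref{thm:uncond} and~\ref{thm:force} do not cover friction or massless limbs, for which a non-blocking selection rule is still a hypothesis. We do not claim Theorem~\ref{thm:force} for the original predicate~\eqref{eq:piv} in the cases where that predicate is solvable. The best dependence on $\delta$ lies between $\log(1/\delta)$ and $1/\delta$, and we have not determined it. Finally, uniqueness is meant among executions in the sense of Definition~\ref{def:exec}. As in JBK, this excludes motions whose events accumulate backward in time.

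\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:fa}}\label{app:fa}

\begin{proof}
Work in an analytic chart about $x$ on which $G_{SS}$ is positive definite. For $J\subseteq S$, let $X_J$ be the analytic vector field on this chart obtained by applying the contact force $\lambda_J$. Let $X$ be the field obtained by applying $\ell(S,p(\cdot))$. It is locally Lipschitz by~\eqref{eq:qp}. Let $\xi_J$ and $\xi$ be the integral curves of these fields from $x$.

Let $g_J$ be the analytic vector function with entries $(\lambda_J)_k$ for $k\in J$ and $(f+G\lambda_J)_k$ for $k\in S\setminus J$. By~\eqref{eq:kkt}, at each state $g_J\ge0$ for some $J$, and wherever $g_J\ge0$ we have
\begin{equation}\label{eq:agree}
\lambda_J=\ell(J,p)=\ell(S,p),\qquad X_J=X .
\end{equation}
Along an analytic curve, each entry of each $g_J$ has constant sign for small $t>0$. So a single $J$ satisfies $g_J\ge0$ on a whole interval $[0,\varepsilon)$.

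It follows by induction that each Picard iterate
\[
y_0\equiv x,\qquad y_{n+1}(t)=x+\int_0^tX(y_n(s))\,ds
\]
is analytic on some interval $[0,\varepsilon_n)$, and that $g_{J_n}(y_n)\ge0$ there for some $J_n$. The usual Picard estimate gives $y_n-\xi=O(t^{n+1})$.

Choose $J$ equal to $J_n$ for infinitely many $n$. For these $n$ we have $X(\xi)-X_J(\xi)=O(t^{n+1})$, so Gronwall's inequality gives $\xi_J-y_n=O(t^{n+1})$. Each entry of $g_J(\xi_J)$ is thus at least $-C_nt^{n+1}$ for small $t$, with $n$ arbitrarily large. No entry can therefore have a negative leading Taylor coefficient. Hence $g_J(\xi_J)\ge0$ and $\xi_J=\xi$ for small $t\geq0$.

Along $\xi$, each gap $a_k$ with $k\in S$ is analytic and convex, and $a_k(0)=\dot a_k(0)=0$. So it either vanishes identically or is positive for small $t>0$. Let $J^*\supseteq J$ collect the gaps that vanish identically. Then $(f+G\lambda_J)_k=0$ along $\xi$ for $k\in J^*$, so $\lambda_{J^*}=\lambda_J$ there. The gaps outside $S$ are positive for small $t>0$, because $x$ is not a touchdown state. Thus $J^*$ has the required property, and~\eqref{eq:agree} holds for $J^*$ at $x$.

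Conversely, let $J'$ have the property. For $k\in S\setminus J'$, the gap $a_k$ along $\xi_{J'}$ has a positive leading coefficient of order at least two. So $\ddot a_k>0$ for small $t>0$. Hence $g_{J'}(\xi_{J'})\ge0$, which gives $\xi_{J'}=\xi$ and $J'=J^*$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

\begin{proof}
Call a set $\mathcal R$ of consecutive transitions in the window a \emph{run}, and let $\tau(\mathcal R)$ be the length of time that it spans. We prove the following for each family $\F$ of modes of $U$: if all target modes of a run lie in $\F$, then
\begin{equation}\label{eq:run}
\sum_{\alpha\in\mathcal R}j_\alpha\le C_\F\Big(\sup_{\alpha\in\mathcal R}j_\alpha+\tau(\mathcal R)\Big).
\end{equation}
The lemma follows, since $j_\alpha\le|v^-|$ is bounded. We use induction on $|\F|$, the empty family being trivial.

Let $Z=\bigcup\F$ and $d=|(\Id-\Pi_Z(q))v|$. By~\eqref{eq:cap}, the positive semidefinite matrix $\sum_{J\in\F}(\Id-\Pi_J(q))$ has kernel $W_Z(q)$, whose dimension is constant on $U$. Its positive eigenvalues are therefore bounded below on $U$, and
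\begin{equation}\label{eq:reg}
d\le C\sum_{J\in\F}|(\Id-\Pi_J(q))v| .
\end{equation}
Since $W_Z\subseteq W_J$ for $J\in\F$, each transition of the run satisfies
\begin{equation}\label{eq:pyth}
(d^-)^2-(d^+)^2=j_\alpha^2 .
\end{equation}
Let $\Lambda$ be a Lipschitz constant for $d$ along the arcs. Then $g=\Lambda t-d$ is nondecreasing throughout the run.

Cut the run into consecutive blocks by transfinite recursion. Each block begins at the first transition not yet used. It ends at the first transition by which every member of $\F$ has been a target within the block. There may be a final remainder in which this never happens. The induction hypothesis bounds the sum over that remainder.

Consider one block. Let $\tau$ be its span and $m$ the supremum of its $j_\alpha$. All its transitions but the last have targets in a proper subfamily of $\F$. By the induction hypothesis,
\begin{equation}\label{eq:block}
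\sum_{\text{block}}j_\alpha\le C(m+\tau).
\end{equation}
So $v$ varies by at most $C(m+\tau)$ over the block, and each $\Pi_J(q)$ varies by at most $C\tau$. For each $J\in\F$ we have $v\in W_J(q)$ at some moment of the block. By~\eqref{eq:reg}, there is a constant $C_1$ such that
\begin{equation}\label{eq:dsmall}
d\le C_1(m+\tau)
\end{equation}
from just before the first transition of the block to just after the last.

Let $\Delta g$ be the increase of $g$ over the same stretch, and suppose that $m>\tau$. By~\eqref{eq:pyth} and~\eqref{eq:dsmall}, transition $\alpha$ raises $g$ by at least $j_\alpha^2/(4C_1m)$. Taking the supremum gives $\Delta g\ge m/(4C_1)$. In every case, therefore, $m\le\tau+4C_1\Delta g$, and~\eqref{eq:block} becomes
\[
\sum_{\text{block}}j_\alpha\le C(\tau+\Delta g).
\]
The spans of the blocks sum to at most $\tau(\mathcal R)$. Since $g$ is nondecreasing and $d\ge0$, the increments $\Delta g$ sum to at most $\Lambda\tau(\mathcal R)+d_0$, where $d_0$ is the value of $d$ just before the run. Finally, \eqref{eq:dsmall} for the first block bounds $d_0$ by $C_1(\sup_{\mathcal R}j_\alpha+\tau(\mathcal R))$. This proves~\eqref{eq:run}.
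\end{proof}

\subsection{Proof of Lemma~\ref{lem:cycle}}\label{app:cycle}

\begin{proof}
Let $c>0$ bound the eigenvalues of $G$ from below on $\mathcal P$. Put
\[
V(I,p)=\Phi_p(\ell(I,p)),\qquad
\Delta_i(p)=V(I_i,p)-V(I_{i+1},p),\qquad
d_i=|\ell(I_i,p_i)-\ell(I_{i+1},p_i)| .
\]
By the definition of descent, $\ell(I_{i+1},p_i)$ minimizes $\Phi_{p_i}$ over a cone that contains $\ell(I_i,p_i)$. So~\eqref{eq:qp} gives $\Delta_i(p_i)\ge\frac c2d_i^2$.

Let $\Psi_i=\Phi_{p_i}-\Phi_{p_0}$. Using each minimizer as a competitor for the other gives, for every $I$,
\[
\Psi_i(\ell(I,p_i))\le V(I,p_i)-V(I,p_0)\le\Psi_i(\ell(I,p_0)).
\]
All the minimizers lie in a fixed ball, on which $\Psi_i$ has Lipschitz constant at most $C\varepsilon$. Using~\eqref{eq:qp} once more,
\[
\Delta_i(p_i)-\Delta_i(p_0)\le\Psi_i(\ell(I_i,p_0))-\Psi_i(\ell(I_{i+1},p_i))\le C\varepsilon(d_i+\varepsilon).
\]
Since $I_n=I_0$, we have $\sum_i\Delta_i(p_0)=0$. Summing over $i$ gives
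\[
\frac c2\sum_{i<n}d_i^2\le C\varepsilon\sum_{i<n}(d_i+\varepsilon).
\]
As $n\le2^{|Z|}$, the largest term $d=\max_id_i$ satisfies $d^2\le C\varepsilon(d+\varepsilon)$. Hence $d_0\le d\le C\varepsilon$.
\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}\small

Ames, A.~D., Zheng, H., Gregg, R.~D. and Sastry, S. (2006). Is there life after Zeno? Taking executions past the breaking (Zeno) point. \emph{Proceedings of the American Control Conference}.

Ballard, P. (2000). The dynamics of discrete mechanical systems with perfect unilateral constraints. \emph{Archive for Rational Mechanics and Analysis} 154: 199--274.

Baranyai, T. and V\'arkonyi, P.~L. (2017). Zeno chattering of rigid bodies with multiple point contacts. arXiv:1704.03044.

Cuijpers, P.~J.~L., Reniers, M.~A. and Engels, A.~G. (2001). Beyond Zeno-behaviour. Technical report, Eindhoven University of Technology.

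Dashkovskiy, S. and Feketa, P. (2015). Prolongation and stability of Zeno solutions to hybrid dynamical systems. arXiv:1507.01382.

G\"unt\"urk, C.~S. and Thao, N.~T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv preprint.

Johnson, A.~M., Burden, S.~A. and Koditschek, D.~E. (2016). A hybrid systems model for simple manipulation and self-manipulation systems. \emph{International Journal of Robotics Research} 35(11): 1354--1392. arXiv:1502.01538.

Lawson, C.~L. and Hanson, R.~J. (1974). \emph{Solving Least Squares Problems}. Prentice-Hall.

L\"otstedt, P. (1982). Mechanical systems of rigid bodies subject to unilateral constraints. \emph{SIAM Journal on Applied Mathematics} 42(2): 281--296.

Moreau, J.~J. (1985). Standard inelastic shocks and the dynamics of unilateral constraints. In \emph{Unilateral Problems in Structural Analysis}. Springer.

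Or, Y. and Ames, A.~D. (2011). Stability and completion of Zeno equilibria in Lagrangian hybrid systems. \emph{IEEE Transactions on Automatic Control} 56(6): 1322--1336.

Stewart, D.~E. and Trinkle, J.~C. (1996). An implicit time-stepping scheme for rigid body dynamics with inelastic collisions and Coulomb friction. \emph{International Journal for Numerical Methods in Engineering} 39(15): 2673--2691.

van der Schaft, A.~J. and Schumacher, J.~M. (1998). Complementarity modeling of hybrid systems. \emph{IEEE Transactions on Automatic Control} 43(4): 483--490.

\endgroup

\end{document}
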